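# Horizon-Free Learning for Markov Games with Many Players: Impossibility and a Nearly Tight $\log\log H$ Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

Time-homogeneous Markov decision processes and two-player zero-sum games with bounded total reward can be learned from a number of episodes that does not depend on the horizon $H$. The known bound for games scales with the number of joint actions, while algorithms that avoid joint actions pay a polynomial in $H$. We ask whether both costs can be removed together, and show that they cannot. With $m$ players, two actions each and total reward at most one, finding a $\frac1{12m}$-approximate coarse correlated equilibrium takes $\Omega(\min\{\log\log H,\,2^{\sqrt{m/2}}\})$ episodes, even if the output may be history-dependent. We then show that $\log\log H$ is essentially the whole price. For nonnegative rewards with bounded expected sum, $\mathrm{poly}(S,m,A,1/\epsilon)\cdot\tilde O(\log\log H)$ episodes suffice to find an $\epsilon$-correlated equilibrium. Here $S$ is the number of states and $A$ is the number of actions of one player.

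## 1. Introduction

Does a long horizon make reinforcement learning statistically hard? Jiang & Agarwal (2018) posed this question for problems whose total reward is at most one. For tabular Markov decision processes (MDPs) the answer is no: polynomially many episodes suffice, with no dependence on $H$ (Zhang et al., 2022; Zhou et al., 2026). Li & Yang (2023) relaxed the reward condition to *expected boundedness* and extended the conclusion to two-player zero-sum games.

Their extension explores the game as an MDP whose actions are the joint actions. This is harmless for two players, but $m$ players have $A^m$ joint actions. Correlated equilibria can be learned without this factor (Jin et al., 2021; Song et al., 2022), at a cost polynomial in $H$. We therefore ask:

*Can learning be exactly horizon-free and also polynomial in the number of players? If not, how much dependence on the horizon is needed?*

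Our contributions are as follows.

1. We prove that no bound of the form $\mathrm{poly}(S,m,A,1/\epsilon)$ exists. This holds for a centralized learner, known rewards, almost surely bounded returns, and coarse correlated equilibria in arbitrary policies.
2. We give an algorithm that is polynomial in $S,m,A,1/\epsilon$ and whose horizon dependence is $\log\log H\cdot\log\log\log H$. The two results determine the best horizon factor of a polynomial learner up to powers of $\log\log\log H$.
3. We show that the positive result needs nonnegative rewards. With signed rewards, $\Omega(H)$ episodes can be necessary.

*Table 1. Episodes needed to learn an equilibrium. CE and CCE stand for correlated and coarse correlated equilibrium. The second and third rows also allow time-inhomogeneous games.*

| Paper | Setting | Episodes |
|---|---|---|
| Li & Yang (2023) | two players, zero-sum | $\tilde O(S^2A^2/\epsilon^2+S^9A^6/\epsilon)$ |
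| Liu et al. (2021) | $m$ players, CE | $\tilde O(H^4S^2A^m/\epsilon^2)$ |
| Jin et al. (2021) | $m$ players, CE | $\tilde O(H^5SA^2/\epsilon^2)$ |
| Theorem 6.1 | $m$ players, CCE | $\Omega(\min\{\log\log H,2^{\sqrt{m/2}}\})$ |
| Theorem 6.2 | $m$ players, CE | $\mathrm{poly}(S,m,A,1/\epsilon)\,\tilde O(\log\log H)$ |

### 1.1. Related Work

**Dependence on Horizon.** Wang et al. (2020) reduced the horizon dependence for MDPs to a polylogarithm. Li et al. (2022) removed it at a cost exponential in $S$, and Zhang et al. (2022) removed it at polynomial cost. Zhou et al. (2026) obtained regret $\tilde O(\sqrt{SAK}+S^8A^3)$ over $K$ episodes. Our lower bound shows that polynomial horizon-free guarantees do not extend to many players.

**Multi-player Markov Game.** Jin et al. (2021), Song et al. (2022) and Mao & Başar (2023) avoid the joint action space by running no-regret learners at every state and step. Daskalakis et al. (2023) obtain Markov output policies. All these bounds are polynomial in $H$. Hart & Nisan (2018) prove exponential query bounds for exact correlated equilibria of one-shot games. Our lower bound holds at inverse polynomial accuracy, where one-shot games are easy.

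**Techniques.** Sustaining a correlated equilibrium by min-max punishments is due to Solan & Vieille (2002). Our search is a halving algorithm (Littlestone, 1988), inspired by the balanced points of Chen et al. (2024). It uses the tropical median of Comăneci & Joswig (2024). Replacing a deadline by a sum of memoryless phases follows Carr (1998). The pruning in Section 5.4 is the usual passage to well-supported equilibria (Chen et al., 2009). The potential in Lemma D.3 is, up to an affine term and a factor, the one in the total-deviation bound of Zhou et al. (2026), who also prove an MDP analogue of inequality (6).

## 2. Preliminaries

**Notations.** We write $[N]=\{1,\dots,N\}$, $\Delta(X)$ for the distributions on $X$, and $\ell_H=\log_2\log_2(16H)$. Vector inequalities are coordinatewise, and $\|\cdot\|$ is the maximum norm.

**Markov Game (MG).** There are $m$ players, a state space $\mathcal S$ of size $S$, and an action set $\mathcal A$ of size $A\ge2$ for each player. An episode starts at $s_0$ and lasts $H$ steps. When the joint action $\mathbf a\in\mathcal A^m$ is played at $s$, a reward vector and a next state are drawn from an unknown law that depends only on $(s,\mathbf a)$. The mean reward of player $i$ is $r_i(s,\mathbf a)$, and the next state has law $P_{s,\mathbf a}$.

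**Equilibria.** We use general correlated policies, as in Jin et al. (2021). At each step a joint policy privately recommends an action to every player, based on the history of play and its own randomness. A *modification* for player $i$ chooses her action from the history and her own recommendations. The policy is an $\epsilon$-CE if no modification raises her expected total reward by more than $\epsilon$. It is an $\epsilon$-CCE if this holds for modifications that ignore the recommendations. Every $\epsilon$-CE is an $\epsilon$-CCE.

**PAC Bound.** The learner controls all players, observes the whole trajectory, and may adapt within an episode. We count the episodes it uses before returning a joint policy.

## 3. Reward Assumption

**Assumption 3.1** (Nonnegative Expected Boundedness). Rewards lie in $[0,1]$. From any state and under any joint policy, each player's expected total reward over $H$ steps is at most $1$.

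*Remark* 3.2. Li & Yang (2023) bound only the remaining reward from states reachable at a given step. For nonnegative rewards, their condition implies ours after dividing rewards by $2S$ and making unreachable states absorbing with zero reward. This is trivial if $H<2S$. Otherwise every reachable state is reachable by step $S$, so each half of an episode contributes at most $1$.

Their assumption also permits negative rewards. With many players this changes the answer, as we prove in Appendix E.

**Proposition 3.3.** *Allow signed rewards whose absolute values sum to at most $1$ for each player on every trajectory. For infinitely many $H$, there are games with $S,m,A,1/\epsilon\le\mathrm{polylog}(H)$ in which finding an $\epsilon$-CE with probability $3/4$ takes $\Omega(H)$ episodes.*

## 4. Technical Overview

The hard game has one state at which actions matter. Each joint action ends the game with its own probability and names one loser, except for a target action at which everybody wins. Every player has a mixed action under which she almost never loses, so every equilibrium must usually end at the target.

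The log-odds of this mixed action can be as large as $\log H$, so they have about $\log\log H$ binary digits. We use the digits as passwords that advance a binary counter. A learner can try all joint actions in one episode, but it sees only the first exit. We make actions containing an undiscovered password exit *more slowly* than the discovered passwords would predict. They are then almost never first, and each episode reveals at most one password.

The algorithm must also find such delicately scaled mixed actions. It stores estimates of opponent behavior, called *records*, which define a punishment value for each player. It then proposes, for each player, a value function and a strategy that should secure it. If all proposals survive a test, the threat of punishment turns them into an equilibrium. Otherwise the test produces a new record that refutes a proposal.

Two facts bound the number of refutations. First, records need only multiplicative accuracy, so each number in a record takes about $\log\log H$ bits. A correct proposal is determined by polynomially many records. Second, although the correct proposals do not form a convex set, we can choose a proposal whose refutation also removes an inverse polynomial fraction of all candidates.

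## 5. Algorithm

**Overview.** Algorithm 1 works in rounds. It keeps a set of *known* states, each with a stored policy that reaches it. A *direct sample* at a known state is obtained by running the stored policy until the state is reached, restarting if necessary, and then playing the desired joint action.

For a large absolute constant $C_0$, set
$$\beta=\frac{\epsilon}{C_0},\quad L=\Big\lceil\log_2\frac S{\beta^2}\Big\rceil,\quad B=L\Big\lceil\frac{mS}\beta\Big\rceil,\quad \alpha=\frac\beta{SB},\quad J=\lceil\alpha^{-3}\rceil,\quad n=SB(J+1),$$
$$\theta=\frac{\beta^2}{64m},\qquad\gamma=\frac{\beta^4}{m^2SBn},\qquad p=\frac\beta n,\qquad K_0=\Big\lceil\frac{SAn^2\iota}{\gamma\beta^2}\Big\rceil .$$
The confidence parameter $\iota\ge1$ is fixed in Appendix D. Constants hidden by $O(\cdot)$ do not depend on $C_0$.

**Algorithm 1** CE-Halving

1. Start with no known states and no records. Repeat lines 2–8.
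2. For each player $i$, compute the center $(u_i,x_i)$ (Section 5.3).
3. For each pair $z=(s,j)$ of a known state and a nonzero clock index, compute $\sigma(z)\in\Delta(\mathcal A^m)$ (Section 5.4). Elsewhere $\sigma(z)$ is arbitrary.
4. Let $\pi$ run the clock (Section 5.2) and draw each joint action afresh from $\sigma(z)$. Play $\pi$ for $K_0$ episodes. Let $N(z)$ count the steps played at $z$.
5. If an unknown state was visited in at least $pK_0$ episodes, mark it known, store $\pi$ for it, and begin a new round.
6. For each $z=(s,j)$ of line 3 and each player $i$, build a record with tag $\sigma_{-i}(z)$ (Section 5.1). For each action use $\lceil\iota/\gamma^2\rceil$ direct samples. If $z$ is quiet, append the steps of line 4 at which $i$ played that action at $z$.
7. If some such record $\rho$ has $\sum_ax_i(a|z)Q_\rho(a,u_i^{[j]})<u_i(z)$, add it to $\mathcal R_i(s)$ and begin a new round.
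8. Otherwise **output** $\pi$ with the following trigger: once a player disobeys, the others punish her as in Lemma C.1.

### 5.1. Records and Punishment Values

Let $\mathbb G$ consist of $0$ and all numbers $(1+\gamma)^{-k}\ge\gamma/H$ with integer $k\ge0$. Given $N$ samples with empirical mean $\hat\mu$, take the interval
$$\Big[\frac{\hat\mu-\iota/(\gamma N)}{1+\gamma},\ \frac{\hat\mu+\iota/(\gamma N)}{1-\gamma}\Big]\cap[0,1]$$
and round its endpoints outward to $\mathbb G$.

A record $\rho$ for player $i$ at $s$ is built from samples in which the others play a distribution $\nu$, its *tag*. For each action $a$ it lists the upper endpoint $\bar r_a$ for the mean reward and an interval for each transition probability. Let $\mathcal P_a\subseteq\Delta(\mathcal S)$ be the distributions within these intervals. It contains the empirical distribution. The record is *valid* if $r_i(s,a,\nu)\le\bar r_a$ and $P_{s,a,\nu}\in\mathcal P_a$ for all $a$.

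With $\mathcal R_i(s)$ denoting the stored records, define
$$Q_\rho(a,v)=\bar r_a+\max_{P\in\mathcal P_a}Pv,\qquad (T_iv)(s)=\min\Big\{1,\ \max_{x\in\Delta(\mathcal A)}\min_{\rho\in\mathcal R_i(s)}\sum_ax(a)Q_\rho(a,v)\Big\}.$$
If there are no records, $(T_iv)(s)=1$. The operator $T_i$ is monotone, and $T_i(v+c)\le T_iv+c$ for constants $c\ge0$. Hence it is nonexpansive. The *punishment values* are $v_{i,h}=T_i^h0\in[0,1]^{\mathcal S}$.

### 5.2. Auxiliary Clock

Let $h_b=\lfloor H/2^b\rfloor$. Each clock index $j\neq0$ has a rate $\lambda_j$ and a successor $j^-$.

- For $0\le b<B$ with $h_b\ge1$, put $J_b=\min\{J,h_b\}$. The *countdown indices* $(b,k)$, $k\in[J_b]$, have rate $J_b/h_b$ and successor $(b,k-1)$. Here $(b,0)$ means the terminal index $0$.
- If $H\ge2^B$, there are also *holding indices* $(b,*)$ for $b\in\{0,L,\dots,B-L\}$. They have rate $\beta/h_{b+L}$ and successor $0$.

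Let $\mathcal Z$ be the set of pairs $(s,j)$ with $j\ne0$, so $|\mathcal Z|\le n$. For $u:\mathcal Z\to\mathbb R$, put $u(\cdot,0)=u^{[0]}=0$ and
$$u^{[j]}=(1-\lambda_j)u(\cdot,j)+\lambda_ju(\cdot,j^-).$$
The *clock value* $w_i$ solves $w_i(\cdot,j)=T_iw_i^{[j]}$. Given $w_i(\cdot,j^-)$, the right side is a monotone contraction in $w_i(\cdot,j)$. So $w_i$ is unique, lies in $[0,1]^{\mathcal Z}$, and can only decrease when records are added.

**Schedule.** Block $b$ starts when $h_b$ steps remain and ends when $h_{b+1}$ remain. At its start the index is reset to $(b,J_b)$. After each step, an index $j\ne0$ moves to $j^-$ with probability $\lambda_j$. If $H<2^B$, these blocks fill the episode.

If $H\ge2^B$, then by telescoping some $b^*\in\{0,L,\dots,B-L\}$ satisfies
$$\sum_{i,s}\big(v_{i,h_{b^*}}(s)-v_{i,h_{b^*+L}}(s)\big)\le\beta. \tag{1}$$
We then use the blocks $b<b^*$ only. The last $h_{b^*}$ steps form a *holding block*, during which the index is frozen at $(b^*,*)$.

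### 5.3. Halving over Values and Strategies

A pair $(w,x)$, with $w\in[0,1]^{\mathcal Z}$ and $x:\mathcal Z\to\Delta(\mathcal A)$, is *consistent* with a family of records if
$$\sum_ax(a|z)Q_\rho(a,w^{[j]})\ge w(z)\quad\text{for all }z=(s,j)\text{ and all records }\rho\text{ at }s. \tag{2}$$
Let $\mathcal H$ be the set of pairs obtained as follows. Take any family of records with entries in $\mathbb G$ and nonempty sets $\mathcal P_a$. Let $w$ be its clock value, and let each $x(\cdot|z)$ be a vertex of the nonempty polytope defined by (2). The set $\mathcal H$ does not depend on the data.

The *version space* $\mathcal V_i$ consists of the pairs in $\mathcal H$ that are consistent with $\mathcal R_i$ and satisfy $\lfloor w/\gamma\rfloor=\lfloor w_i/\gamma\rfloor$. It is nonempty, since it contains a pair with $w=w_i$.

The *center* is built in two steps. Add a coordinate $0$ with $w(0)=0$, and let $u_i$ minimize
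$$F(u)=\frac1{|\mathcal V_i|}\sum_{(w,x)\in\mathcal V_i}\ \max_{z\in\mathcal Z\cup\{0\}}\big(w(z)-u(z)\big)+\frac1{|\mathcal Z|+1}\sum_{z\in\mathcal Z\cup\{0\}}u(z),$$
normalized by $u_i(0)=0$. Let $\mathcal V_{i,z}$ be the pairs for which $z$ maximizes $w-u_i$. Then $x_i(\cdot|z)$ is a centerpoint (Lemma A.2) of the multiset $\{x(\cdot|z):(w,x)\in\mathcal V_{i,z}\}$.

### 5.4. Stage Game with Switching Costs

Fix $z=(s,j)$ and write $x_i=x_i(\cdot|z)$. The stage payoffs are
$$q_i(\mathbf a)=r_i(s,\mathbf a)+P_{s,\mathbf a}u_i^{[j]}\in[0,2].$$
Every estimate below has accuracy $\gamma$ and uses $O(\iota/\gamma^2)$ direct samples.

Player $i$ runs one swap-regret learner (Lemma A.3) for each *default action* $a^\circ$. In iteration $t$ this learner proposes $\xi^t_{i,a^\circ}\in\Delta(\mathcal A)$, and the player uses $\xi_i^t=\sum_{a^\circ}x_i(a^\circ)\xi^t_{i,a^\circ}$. The learner's gain for $a$ is an estimate of $q_i(a,\xi^t_{-i})$ minus $\beta\mathbf 1[a\ne a^\circ]$. We run $O(A\log A/\gamma^2)$ iterations, so every average swap regret is at most $\gamma$.

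Let $\bar\sigma$ be the average of the products $\bigotimes_i\xi_i^t$. Let $c_i$ be the average of $\sum_{a^\circ}x_i(a^\circ)(1-\xi^t_{i,a^\circ}(a^\circ))$, and let $c=\sum_ic_i$.

- If $c\ge\theta$, call $z$ *active* and return $\sigma(z)=\bar\sigma$.
- Otherwise call $z$ *quiet*. Estimate $q_i(a,x_{-i})$ for all $i,a$, and let $a_i^*$ have the largest estimate. Call $a$ *bad* if its estimate is more than $3\beta$ below that of $a_i^*$. Obtain $y_i$ from $x_i$ by moving all bad mass to $a_i^*$. Return $\sigma(z)=\bigotimes_iy_i$.

## 6. Theoretical Guarantee

**Theorem 6.1.** *There is an absolute constant $c_0>0$ such that the following holds for $m\ge3$ and $H\ge1/c_0$. Consider games with $m$ players, two actions each, at most $m+3$ states, and known deterministic nonnegative rewards that sum to at most $1$ per player on every trajectory. A learner that returns a $\frac1{12m}$-CCE with probability at least $1/2$ on every such game needs at least*
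$$c_0\min\{\ell_H,\ 2^{\sqrt{m/2}}\}$$
*episodes.*

**Theorem 6.2.** *Under Assumption 3.1, for any $\epsilon,\delta\in(0,1)$, with probability at least $1-\delta$, CE-Halving returns an $\epsilon$-CE after at most*
$$\mathrm{poly}(S,m,A,1/\epsilon)\cdot\ell_H\log(\ell_H/\delta)$$
*episodes.*

*Remark* 6.3. Suppose a learner uses $\mathrm{poly}(S,m,A,1/\epsilon)\cdot G(H)$ episodes. Taking $m=\Theta(\log^2\ell_H)$ in Theorem 6.1 gives $G(H)\ge\ell_H/\mathrm{polylog}(\ell_H)$. Theorem 6.2 attains $G(H)=\ell_H\log\ell_H$.

Appendix B proves Theorem 6.1. Appendix C analyzes the components of the algorithm, and Appendix D combines them to prove Theorem 6.2.

## 7. Conclusion

Exact horizon independence is incompatible with polynomial dependence on the number of players and the other parameters. For nonnegative rewards, a factor of $\log\log H$ is necessary and, up to lower-order factors, sufficient.

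Our algorithm is centralized and not computationally efficient, and its polynomial has high degree. We do not know whether the lower bound holds for constant $\epsilon$, or whether $2^{\Omega(\sqrt m)}$ can be improved to $2^{\Omega(m)}$.

## A. Technical Lemmas

**Lemma A.1.** *Let $X_1,X_2,\dots\in[0,1]$ be i.i.d. with mean $\mu$, and let $\eta\in(0,1]$. With probability at least $1-2e^{-\iota}$, the empirical means satisfy $|\hat\mu_N-\mu|\le\eta\mu+\iota/(\eta N)$ for all $N$.*

*Proof.* Since $e^y\le1+y+y^2$ for $|y|\le1$, both processes $\exp(\pm\eta\sum_{t\le N}(X_t-\mu)-\eta^2\mu N)$ are supermartingales. Apply Ville's inequality. □

**Lemma A.2** (Centerpoint Theorem; Rado, 1946). *For every finite multiset in $\Delta(\mathcal A)$, there is $x\in\Delta(\mathcal A)$ such that every closed halfspace containing $x$ contains at least a $1/A$ fraction of the multiset.*

**Lemma A.3** (Blum & Mansour, 2007). *There is a full-information algorithm whose distributions $\xi^t$ satisfy $\sum_{t\le T}\sum_a\xi^t(a)[g^t(\phi(a))-g^t(a)]=O(\sqrt{TA\log A})$ for all gain sequences $g^t\in[-1,2]^{\mathcal A}$ and all $\phi:\mathcal A\to\mathcal A$.*

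## B. Proofs for the Lower Bound (Theorem 6.1)

### B.1. Construction

Fix $d\ge1$ with $m_0=d(2d+1)\le m$. Split $m_0$ players into $d$ groups of size $2d+1$. The other players have no influence and are omitted. Actions are $\pm1$, so a joint action is $\mathbf a=(y_1,\dots,y_d)$ with $y_g\in\{\pm1\}^{2d+1}$.

**Passwords.** For $g\in[d]$ and $0\le k<2^{g-1}$, draw $\omega_{g,k}\in\{\pm1\}^{2d+1}$ independently and uniformly. A joint action determines a path in a binary tree:
$$k_1=0,\qquad b_g=\mathbf 1[y_g=\omega_{g,k_g}],\qquad k_{g+1}=2k_g+b_g.$$
Its *level* is $\mathrm{lev}(\mathbf a)=k_{d+1}$. Exactly one action, the *target*, has level $2^d-1$. For any other action, let $g$ be the last group with $b_g=0$. The *loser* is the first player of that group who disagrees with $\omega_{g,k_g}$.

**Scales.** Put $\Lambda=\ln(12m_0)$ and $R_d=0$. For $g=d,\dots,1$ define
$$U_g=2R_g+\Lambda,\qquad R_{g-1}=R_g+U_g\big((2d+1)2^{2^{g-1}}+1\big),\qquad W_{g,k}=U_g2^{2^{g-1}-1-k}.$$
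Let $\chi_{g,k}=\sum_{k'<k}W_{g,k'}\omega_{g,k'}$ and $\psi_{g,k}=\sum_{k'\ge k}W_{g,k'}\omega_{g,k'}$. The weights halve down to $U_g$. So each coordinate of $\psi_{g,k}$ has the sign of the same coordinate of $\omega_{g,k}$, and has magnitude at least $U_g$. Define
$$f(\mathbf a)=-\sum_g\big(\langle\chi_{g,k_g},y_g\rangle+U_gb_g\big), \tag{3}$$
$$\Phi(\mathbf a)=f(\mathbf a)+\sum_g\langle\psi_{g,0},y_g\rangle=\sum_g\big(\langle\psi_{g,k_g},y_g\rangle-U_gb_g\big). \tag{4}$$
In (3) and in the last sum of (4), the terms after the $g$-th have total magnitude at most $R_g$, whatever the path. In particular $|f|\le R_0$.

**The game.** At $s_0$, the action $\mathbf a$ causes an *exit* with probability $e^{f(\mathbf a)-R_0}$. Otherwise the game stays at $s_0$. An exit leads to a state labeled by the loser, or by "nobody" if $\mathbf a$ is the target. That state pays $1$ to everyone except the loser and leads to an absorbing state. All other rewards are zero. There are $m_0+3$ states.

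We assume $H\ge H_d:=1+\Lambda e^{2R_0}$. Since $R_{g-1}+\Lambda\le8d\,2^{2^{g-1}}(R_g+\Lambda)$, we have $R_0\le\Lambda(8d)^d2^{2^d}$. Hence $\log\log H_d=O(2^d)$.

### B.2. Equilibria Exit at the Target

**Lemma B.1.** *Every $\frac1{12m}$-CCE exits at the target with probability at least $3/4$.*

*Proof.* Suppose player $i$ of group $g$ is the loser at $\mathbf a$, and let $\mathbf a'$ flip her action. In (4), the terms before $g$ do not change. Term $g$ rises by at least $2U_g-U_g$, and the later terms fall by at most $2R_g$. Thus $\Phi(\mathbf a')\ge\Phi(\mathbf a)+\Lambda$. In particular, she is not also the loser at $\mathbf a'$.

Let her play $y\in\{\pm1\}$ with probability proportional to $\exp(y\,\psi_{g,0}(i))$, independently at every step. Condition on the history and the others' current actions. By (4), the probabilities of exiting through her two actions are proportional to the two values of $e^\Phi$. So she loses at most an $e^{-\Lambda}$ fraction of the exit probability at each step.

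Every exit probability is at least $e^{-2R_0}$. Hence the chance of no exit in the first $H-1$ steps is at most $e^{-\Lambda}$. She therefore earns at least $1-2e^{-\Lambda}$ against any behavior of the others.

In the CCE, each of the $m_0$ players is then unpaid with probability at most $2e^{-\Lambda}+\frac1{12m}\le\frac1{4m_0}$. So all are paid with probability at least $3/4$, which requires an exit at the target. □

### B.3. One Password per Episode

**Lemma B.2.** *Let $K\le2^d-2$. For any learner, the probability over the passwords and the play that episode $K+1$ exits at the target is at most $1/4$.*

*Proof.* Give $\omega_{g,k}$ the *rank* $(2k+1)2^{d-g}$. This is the smallest level of a path with $k_g=k$ and $b_g=1$. Let $\Omega_x$ be the passwords of rank at most $x$.

For $0\le x\le2^d-2$, define the *$x$-truncated path* $(k^x_g,b^x_g)$ of $\mathbf a$ by the same recursion, except that $b_g^x=0$ whenever the password being tested is not in $\Omega_x$. Its level is zero or the rank of the last accepted password, so it is at most $x$. Let $f^x$ and $\Phi^x$ be (3) and (4) evaluated along this path. We need three facts.

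(i) *$f^x$ depends only on $\Omega_x$.* The path does. Also, every password in $\chi_{g,k^x_g}$ has rank below $k_g^x2^{d-g+1}$, which is at most the truncated level.

(ii) *If $\mathrm{lev}(\mathbf a)\le x$, then $f(\mathbf a)=f^x(\mathbf a)$ and the loser is determined by $\Omega_{x+1}$.* Every password accepted on the true path has rank at most $\mathrm{lev}(\mathbf a)$, so the two paths agree. The password defining the loser has rank $\mathrm{lev}(\mathbf a)+1$.

(iii) *If $\mathrm{lev}(\mathbf a)>x$, then $f(\mathbf a)<f^x(\mathbf a)$, and $y_g=\omega_{g,k_g^x}$ for some password of rank above $x$.* Let $g$ be the first group where the paths differ. Then $k_g=k^x_g$, $b_g=1$ and $b_g^x=0$. By (4), $f(\mathbf a)-f^x(\mathbf a)=\Phi(\mathbf a)-\Phi^x(\mathbf a)\le-U_g+2R_g<0$.

Now simulate the learner. In episode $x+1$, for $0\le x\le K$, use the exit probabilities $e^{f^x-R_0}$. Compute the loser from the truncated path and $\Omega_{x+1}$, choosing a fixed player if the rule names nobody. By (i) and induction, the action at which simulated episode $x+1$ exits depends only on $\Omega_x$ and independent randomness. By (iii), its true level exceeds $x$ with probability at most $d\,2^{-(2d+1)}$.

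Couple the real and simulated runs by using the same learner randomness and the same uniform variable for each exit decision. Suppose they agree before episode $x+1$. Since $f\le f^x$, the real episode cannot exit before the simulated one. If the simulated episode has no exit, or exits at level at most $x$, then the two episodes coincide by (ii).

So, except with probability $(K+1)d\,2^{-(2d+1)}\le d\,2^{-d-1}\le1/4$, the runs agree throughout and episode $K+1$ does not exit above level $K$. The target has level $2^d-1>K$. □

*Proof of Theorem 6.1.* Treat one run of the output policy as episode $K+1$. By Lemma B.1, it exits at the target with probability at least $3/8$. Lemma B.2 then forces $K\ge2^d-1$. Choose the largest $d$ with $d(2d+1)\le m$ and $H_d\le H$. By maximality, either $d>\sqrt{m/2}-5/4$ or $\ell_H=O(2^d)$. □

## C. Auxiliary Proofs

### C.1. Proofs for Records

**Lemma C.1.** *If all records of player $i$ are valid, then for $h\le H$ the others can hold her expected reward over $h$ steps from $s$ to at most $v_{i,h}(s)$.*

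*Proof.* Induct on $h$. If $v_{i,h}(s)=1$, any play works by Assumption 3.1. Otherwise the minimax theorem gives a distribution over $\mathcal R_i(s)$ with $\mathbb E_\rho Q_\rho(a,v_{i,h-1})\le v_{i,h}(s)$ for every $a$. The others secretly draw $\rho$ and play its tag, while $i$ receives a fixed recommendation. Validity and the induction hypothesis finish the proof. □

**Lemma C.2.** *Suppose the conclusion of Lemma A.1 holds with $\eta=\gamma$ for every quantity estimated in a record. Then the record is valid. Let action $a$ have $N_a$ samples, true mean reward $r$ and true transition law $P$. For an absolute constant $C$, all $v\in[0,1]^{\mathcal S}$ and all $y\in[0,1]$,*
$$Q_\rho(a,v)\le r+Pv+C\gamma\big(r+P|v-y|\big)+CS\Big(\frac\iota{\gamma N_a}+\frac\gamma H\Big). \tag{5}$$
*In particular, $Q_\rho(a,v)\le r+Pv+4CS\gamma$ when $N_a\ge\iota/\gamma^2$.*

*Proof.* Each interval contains its true mean $\mu$. Rounding moves an endpoint $t$ by at most $\gamma t+2\gamma/H$. So both endpoints are within $O(\gamma\mu+\iota/(\gamma N_a)+\gamma/H)$ of $\mu$. For $P'\in\mathcal P_a$, write $(P'-P)v=(P'-P)(v-y)$ and bound each coordinate. □

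### C.2. Proofs for Halving

**Lemma C.3.** $\ln|\mathcal H|=O\big(nSA^2(\ell_H+\log(1/\gamma))\big)$.

*Proof.* Ignoring tags, there are at most $M=|\mathbb G|^{A(2S+1)}$ records. Fix a family with clock value $w$, and fix $z=(s,j)$ with at least one record at $s$. Let $V$ be the max-min value in the equation for $w(z)$. The convex sets $\{x\in\Delta(\mathcal A):\sum_ax(a)Q_\rho(a,w^{[j]})>V\}$ have empty intersection. By Helly's theorem, some $A$ or fewer of them already do. Keeping only those records leaves $V$ unchanged.

Do this for every $z$. The reduced system still has a unique solution, by the contraction argument of Section 5.2, and that solution is $w$. So $w$ is determined by at most $A$ records for each $z$.

Given $w$, each vertex $x(\cdot|z)$ is determined by $A-1$ tight constraints. Each is a record or a nonnegativity constraint. Hence $|\mathcal H|\le(M+A)^{2An}$. Finally, $|\mathbb G|=O(\gamma^{-1}\log(H/\gamma))$. □

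**Lemma C.4.** *The center exists, $u_i\in[0,1]^{\mathcal Z}$, and $\|u_i-w_i\|\le\gamma$. A record that passes the test in line 7 is inconsistent with at least a $\frac1{(n+1)A}$ fraction of $\mathcal V_i$.*

*Proof.* The function $F$ is convex, piecewise linear and invariant under adding constants. It is nonnegative because a maximum is at least an average. So it has a minimizer with $u_i(0)=0$.

Lowering $u_i(z)$ by a small $t>0$ changes $F$ by $t\big(|\mathcal V_{i,z}|/|\mathcal V_i|-1/(|\mathcal Z|+1)\big)$. Hence $|\mathcal V_{i,z}|\ge|\mathcal V_i|/(n+1)$ for every $z\in\mathcal Z\cup\{0\}$.

A member of $\mathcal V_{i,0}$ has $w\le u_i$, and a member of $\mathcal V_{i,z}$ has $w(z)\ge u_i(z)$. So $u_i(z)$ lies between two numbers of $[0,1]$ in the same $\gamma$-cell as $w_i(z)$. This proves the first claim.

Suppose $\rho$ passes the test at $z=(s,j)$. By Lemma A.2, at least a $1/A$ fraction of the pairs $(w,x)\in\mathcal V_{i,z}$ satisfy $\sum_ax(a|z)Q_\rho(a,u_i^{[j]})<u_i(z)$. For such a pair, $t=w(z)-u_i(z)$ is the largest coordinate of $w-u_i$, and $t\ge0$. Thus $w^{[j]}\le u_i^{[j]}+t$, and
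$$\sum_ax(a|z)Q_\rho(a,w^{[j]})<u_i(z)+t=w(z).$$
This violates (2). □

### C.3. Proofs for the Auxiliary Clock

**Lemma C.5.** *The schedule has the following properties for every player $i$.*

*(a) With probability at least $1-\beta$ over the clock, every step $t$ is played at an index $j\ne0$ with $v_{i,H-t}\le u_i^{[j]}+O(\beta)$.*

*(b) The expected sum of the decreases of $u_i$ caused by resets is $O(\beta)$.*

*Proof.* Drop the subscript $i$. The sequence $v_h$ is nondecreasing and lies in $[0,1]^{\mathcal S}$, so $\sum_h\|v_{h+1}-v_h\|\le S$. These norms are nonincreasing because $T$ is nonexpansive. Therefore
$$\|v_{h+1}-v_h\|\le\frac S{h+1}. \tag{6}$$

Let $\tau_j$ be the time to reach $0$ from $j$ when every index moves to its successor at its rate. For all $j$ and $h\ge0$,
$$v_h-\Pr(\tau_j<h)\le w(\cdot,j)\le v_h+\Pr(\tau_j>h). \tag{7}$$
This is immediate if $h=0$ or $j=0$. Otherwise induction on $h$ gives $v_{h-1}-\Pr(\tau_j<h)\le w^{[j]}\le v_{h-1}+\Pr(\tau_j>h)$, and we apply $T$.

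*Countdown blocks.* If $h_b\le J$, the clock is exact and $w(\cdot,(b,k))=v_k$. Call such a block *on time*.

Now let $h_b>J$, so the rate is $\lambda=J/h_b$. Suppose $h_{b+1}\le h\le h_b$ and $|k/\lambda-h|\le2\alpha h_b$. The time $\tau_{(b,k)}$ has mean $k/\lambda$ and variance at most $h_b^2/J$. By Chebyshev's inequality, it is within $3\alpha h_b$ of $h$ except with probability $\alpha$. Applying (7) at $h\pm\lfloor3\alpha h_b\rfloor$, then (6) and Lemma C.4, gives
$$\|u(\cdot,(b,k))-v_h\|=O(S\alpha). \tag{8}$$

Call this block *on time* if $|k/\lambda-h|\le\alpha h_b$ throughout, where $(b,k)$ is the current index and $h$ is the remaining time. Until $k$ hits zero, $k/\lambda-h$ is a martingale that starts at zero and has variance at most $h_b^2/J$. By Kolmogorov's inequality, the block is on time except with probability $\alpha$. So all blocks are on time except with probability $B\alpha\le\beta$.

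In an on-time block $k\ge1$. Since $1\le1/\lambda\le\alpha h_b$, inequality (8) applies to both $k$ and $k-1$ with $h-1$ in place of $h$. This proves (a) for countdown blocks.

*Holding block.* Let $j=(b^*,*)$. By (7) and (1),
$$w(\cdot,j)\ge v_{h_{b^*+L}}-\beta\ge v_{h_{b^*}}-2\beta.$$
Since $\lambda_j\le\beta$ and $v_h$ is nondecreasing, (a) follows.

*Resets.* If block $b$ is on time, it ends at an index with $u\le v_{h_{b+1}}+O(S\alpha)$. The next index has $u\ge v_{h_{b+1}}-O(S\alpha)$, or $u\ge v_{h_{b+1}}-O(\beta)$ if it is the holding index. If the block is not on time, the decrease is at most $1$. The expected total is $O(BS\alpha+\beta)=O(\beta)$. □

### C.4. Proofs for the Stage Game

**Lemma C.6.** *Suppose all estimates in Section 5.4 have error at most $\gamma$.*

*(a) If $z$ is active, then for every $i$ and $\phi:\mathcal A\to\mathcal A$,*
$$\mathbb E_{\bar\sigma}\big[q_i(\phi(a_i),\mathbf a_{-i})-q_i(\mathbf a)-\beta\mathbf 1[\phi(a_i)\ne a_i]\big]\le3\gamma, \tag{9}$$
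$$q_i(\bar\sigma)\ge q_i(x_i,\bar\sigma_{-i})+\beta c_i-3\gamma. \tag{10}$$

*(b) If $z$ is quiet, then against $y_{-i}$ every action in the support of $y_i$ is $4\beta$-optimal, and every bad action is at least $2\beta$ worse than $a_i^*$.*

*Proof.* Each learner has average swap regret at most $3\gamma$ for the true gains. Note that $\mathbf 1[\phi(a)\ne a^\circ]-\mathbf 1[a\ne a^\circ]\le\mathbf 1[\phi(a)\ne a]$. Averaging the regret for $\phi$ over $a^\circ\sim x_i$ gives (9). Using instead the constant map to $a^\circ$ for the learner with default $a^\circ$ gives (10). Neither argument requires $z$ to be active.

Now let $c<\theta$. Then $\bar\sigma$ is within total variation $\theta$ of $\bigotimes_ix_i$. So (9) holds for that product with right side $3\gamma+5\theta\le8\theta$. Let $\phi$ send the bad actions to $a_i^*$ and fix the others. Each bad action contributes at least $3\beta-2\gamma-\beta\ge\beta$ per unit of mass. Hence the bad mass is at most $8\theta/\beta=\beta/(8m)$.

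Replacing $x_{-i}$ by $y_{-i}$ therefore changes each payoff by at most $\beta/4$. The estimates are thus within $\beta/2$ of $q_i(\cdot,y_{-i})$, and (b) follows from the definition of a bad action. □

## D. Proofs for the Upper Bound (Theorem 6.2)

### D.1. Number of Episodes

Line 5 ends at most $S$ rounds. Since $w_i$ only decreases, $\lfloor w_i/\gamma\rfloor$ changes at most $n/\gamma$ times. Between changes, each new record of player $i$ shrinks the nonempty set $\mathcal V_i$ as in Lemma C.4. By Lemma C.3, the number of rounds is at most
$$R=S+1+m(n/\gamma+1)\big((n+1)A\ln|\mathcal H|+1\big)=\mathrm{poly}(S,m,A,1/\epsilon)\cdot\ell_H .$$

In a given round, let $V(z)$ be the number of steps that one episode of $\pi$ plays at $z$. Let $M(z)$ be the largest integer with $\Pr(V(z)\ge M(z))\ge p$. The *good event* requires the following in every round.

1. All estimates in Section 5.4 have error at most $\gamma$.
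2. The hypothesis of Lemma C.2 holds for every record.
3. At quiet $z$, the record of player $i$ has $N_a\ge y_i(a)N(z)/2$ for all $a$.
4. For all $z$, $N(z)\ge pK_0M(z)/2$.
5. A state visited in at least $pK_0$ episodes has visit probability at least $p/2$. Every other state has visit probability at most $2p$.

Item 1 is Hoeffding's inequality. For items 2 and 3, generate in advance an i.i.d. stream of outcomes for each $z$. At quiet $z$ the law $\sigma(z)$ is a product. So the outcomes in which $i$ plays $a$ are i.i.d., with the same law as her direct samples. Lemma A.1 holds for all sample sizes at once, which gives item 2. With $\eta=1/2$, it also shows that $a$ occurs at least $y_i(a)N(z)/2-2\iota$ times. The direct samples make up the $2\iota$, which gives item 3. Items 4 and 5 follow from Lemma A.1 with $\eta=1/4$, because $pK_0\ge16\iota$.

On the good event, each attempt at a direct sample succeeds with probability at least $p/2$. By a Chernoff bound, a round then uses $\mathrm{poly}(S,m,A,1/\epsilon)\cdot\iota$ episodes except with probability $e^{-\iota}$.

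Each round involves polynomially many of these events, each with conditional failure probability at most $2e^{-\iota}$. Take $\iota=\ln(R\cdot\mathrm{poly}(S,m,A,1/\epsilon)/\delta)$. All of them then hold with probability at least $1-\delta$, and the episode bound follows. It remains to show that the output is an $\epsilon$-CE on this event.

### D.2. One-Step Inequalities

Fix the last round. Call $z=(s,j)$ *regular* if $s$ is known and $j\ne0$. Define
$$e(z)=\min\Big\{1,\ CS\Big(\frac{2A\iota}{\gamma N(z)}+\frac\gamma H\Big)\Big\}\ \text{ for regular }z,\qquad e(z)=1\ \text{ otherwise}.$$
For active $z$, let $c_i(z)$ and $c(z)$ be as in Section 5.4. Elsewhere set them to zero. Put $\kappa=(4CS+3)\gamma/\theta$. The parameters satisfy
$$\kappa m/\beta+\gamma n=O(\beta/B). \tag{11}$$

Consider one obedient step from $z$. Let $z'$ be the next pair, before any reset, and let $r_i(z)$ be the mean reward. Define
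$$g_i(z)=r_i(z)+\mathbb Eu_i(z')-u_i(z),\qquad d_i(z)=\mathbb E|u_i(z')-u_i(z)|.$$
Let $\zeta_i(z)=\lambda_j\mathbb Eu_i(z')$ if $j$ is a holding index, and $\zeta_i(z)=0$ otherwise. Because the holding index is frozen, $q_i(\sigma(z))=u_i(z)+g_i(z)-\zeta_i(z)$ in all cases.

**Lemma D.1.** *Let $\mathrm{err}_i=\kappa c+C\gamma(r_i+d_i)+e$. At every $z$, for all $i$ and $\phi$,*
$$\mathbb E_{\sigma(z)}\big[q_i(\phi(a_i),\mathbf a_{-i})-q_i(\mathbf a)\big]\le4\beta\Pr(\phi(a_i)\ne a_i)+\kappa c+2e, \tag{12}$$
$$g_i\ge\beta c_i+\zeta_i/2-\mathrm{err}_i. \tag{13}$$

*Proof.* If $e(z)=1$ and $z$ is not active, both claims follow from $q_i\in[0,2]$ and $u_i\le1$. In the other cases $z$ is regular, and (12) is Lemma C.6.

No record passed the test in line 7. So the record $\rho$ built for $(i,z)$ satisfies $u_i(z)\le\sum_ax_i(a)Q(a)$, where $Q(a)=Q_\rho(a,u_i^{[j]})$.

If $z$ is active, then Lemma C.2, inequality (10) and $c\ge\theta$ give
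$$u_i(z)\le q_i(x_i,\bar\sigma_{-i})+4CS\gamma\le q_i(\bar\sigma)-\beta c_i+\kappa c .$$
This implies (13).

If $z$ is quiet, every bad $a$ satisfies $Q(a)\le q_i(a,y_{-i})+4CS\gamma\le q_i(a_i^*,y_{-i})\le Q(a_i^*)$. Hence $u_i(z)\le\sum_ay_i(a)Q(a)$. Apply (5) with $y=u_i(z)$ and use item 3 of the good event. Since $\mathbb E|u_i^{[j]}(s')-u_i(z)|\le d_i+\zeta_i$, we obtain
$$u_i(z)\le q_i(\sigma(z))+C\gamma(r_i+d_i+\zeta_i)+e .$$
As $C\gamma\le1/2$, this also implies (13). □

### D.3. Accumulated Error

For the analysis only, let an *alarm* ring at each step played at $z$, independently with probability $e(z)$. Stop the run after the step with the first alarm. Write $\langle F\rangle$ for the expected sum of $F(z_t)$ over the steps played. Then $\langle e\rangle$ is exactly the probability of an alarm.

**Lemma D.2.** *In an obedient episode, the probability of an alarm is $O(\beta)$.*

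*Proof.* By item 5 and Lemma C.5(a), a nonregular pair is visited with probability at most $2pS+\beta$. A regular $z$ causes an alarm with probability at most
$$\Pr(V(z)>M(z))+e(z)M(z)\le p+CS\Big(\frac{4A\iota}{\gamma pK_0}+\gamma\Big)=O(\beta/n).$$
Here we used item 4 and $M(z)\le H$. Sum over $z$. □

**Lemma D.3.** *Consider an obedient run of at most $H$ steps without resets, started at any pair. Then $\langle\zeta_i\rangle=O(1)$ and $\langle\mathrm{err}_i-e\rangle=O(\beta/B)$.*

*Proof.* We have $\langle r_i\rangle\le1$ by Assumption 3.1, and $\langle e\rangle\le1$. Telescoping gives $\langle g_i\rangle\le2$. Let $E=\max_i\langle\mathrm{err}_i\rangle$, which is finite. By (13),
$$\beta\langle c_i\rangle+\langle\zeta_i\rangle/2\le2+E. \tag{14}$$

Let $Y$ be the set of at most $n+1$ values of $u_i$, and put $\Psi(y)=\sum_{t\in Y}(y-t)^+$. For $y,y'\in Y$, treating the terms $t<y$, $t=y$ and $t>y$ separately gives
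$$\Psi(y')-\Psi(y)\ge\big(|\{t\in Y:t<y\}|+\tfrac12\big)(y'-y)+\tfrac12|y'-y|.$$
By (13), the expected change of $u_i$ in one step is at least $-(r_i+\mathrm{err}_i)$. Also $0\le\Psi\le n+1$. Summing over the run yields
$$\langle d_i\rangle\le2(n+1)(2+E). \tag{15}$$

By (11), (14) and (15), $\langle\mathrm{err}_i-e\rangle\le O(\beta/B)(2+E)$. Thus $E\le1+O(\beta)(2+E)$, so $E\le2$ when $C_0$ is large. Both claims follow. □

**Lemma D.4.** *Let $t^*$ be the step of the first alarm in an obedient episode, or $H$ if there is none. Then $\mathbb Eu_i(z'_{t^*})=O(\beta)$.*

*Proof.* By Lemma D.2, it suffices to treat the event of no alarm. If $H<2^B$, the final index is $0$, where $u_i=0$.

Otherwise let $j=(b^*,*)$ and $h=h_{b^*}$. Let $\Pi(s,s')$ be the probability that a step from $(s,j)$ leads to $s'$ without an alarm. Put $f_t=\Pi^tu_i(\cdot,j)$. The matrix $\Pi$ is substochastic, so $\|f_t\|$ is nonincreasing. Lemma D.3, started at $(s,j)$, gives $\lambda_j\sum_{t=1}^hf_t(s)\le\langle\zeta_i\rangle=O(1)$. Therefore
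$$h\|f_h\|\le\sum_s\sum_{t=1}^hf_t(s)=O(S/\lambda_j).$$
Since $\lambda_jh\ge\beta2^L\ge S/\beta$, we get $\|f_h\|=O(\beta)$. □

### D.4. The Output Is an Equilibrium

*Proof of Theorem 6.2.* An episode has at most $B$ blocks. Lemmas D.2 and D.3 therefore give, over a whole episode,
$$\kappa\langle c\rangle+\langle e\rangle\le\langle\mathrm{err}_i\rangle=O(\beta). \tag{16}$$

Fix a player $i$ and a modification, which we may take to be deterministic. Couple its run with an obedient run $(z_t,\mathbf a_t,r_t,z'_t)$, where $r_t$ is her realized reward. Let $D$ be the first step at which she would disobey, with $D=\infty$ if there is none. Let $\tilde{\mathbf a}$ be the joint action she would then produce. By Lemma C.1, her gain is at most
$$\mathbb E\Big[\mathbf 1[D\le H]\Big(r_i(s_D,\tilde{\mathbf a})+P_{s_D,\tilde{\mathbf a}}v_{i,H-D}-\sum_{t\ge D}r_t\Big)\Big].$$

By Lemma D.2, the event $t^*<D\le H$ contributes $O(\beta)$. By Lemma C.5(a), replacing $v_{i,H-D}$ by $u_i^{[j_D]}$ costs $O(\beta)$. Let $q^t$ be her stage payoff at $z_t$. Since rewards are nonnegative, the gain is at most $O(\beta)+M_1+M_2$, where
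$$M_1=\mathbb E\big[\mathbf 1[D\le t^*]\big(q^D(\tilde{\mathbf a})-q^D(\mathbf a_D)\big)\big],\qquad M_2=\mathbb E\Big[\mathbf 1[D\le t^*]\Big(q^D(\mathbf a_D)-\sum_{t=D}^{t^*}r_t\Big)\Big].$$

For $M_1$, the event $\{D\ge t,\ t^*\ge t\}$ is decided before step $t$. Given the past, the modification acts as a map $\phi:\mathcal A\to\mathcal A$, and $\mathbf a_t\sim\sigma(z_t)$. The payoff difference vanishes unless $D=t$. Summing (12) over $t$ and using (16),
$$M_1\le4\beta\Pr(D\le t^*)+\kappa\langle c\rangle+2\langle e\rangle=O(\beta).$$

For $M_2$, note that $q^D(\mathbf a_D)$ is at most the mean of $r_D+u_i(z'_D)$ given the past and $\mathbf a_D$. On $\{D\le t^*\}$ we have the identity
$$u_i(z_D')-\sum_{D<t\le t^*}r_t=u_i(z'_{t^*})+\sum_{D<t\le t^*}\big[u_i(z'_{t-1})-u_i(z_t)\big]-\sum_{D<t\le t^*}\big[r_t+u_i(z'_t)-u_i(z_t)\big].$$
The first term contributes $O(\beta)$ by Lemma D.4. The second is nonzero only at resets, and contributes $O(\beta)$ by Lemma C.5(b). The event $\{D<t\le t^*\}$ is decided before step $t$, so by (13) and (16) the third contributes at most $\langle\mathrm{err}_i\rangle=O(\beta)$.

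The gain is thus $O(\beta)$, which is at most $\epsilon$ when $C_0$ is large. □

## E. Proof for Signed Rewards (Proposition 3.3)

Let $p_1,\dots,p_k$ be the first $k$ primes, $N=\prod_ip_i\ge2^k$ and $H=N+2$. There are players $0,\dots,k$, each with $p_k$ actions. Read $a_0$ modulo $2$ and $a_i$ modulo $p_i$. Draw $F:\prod_i\mathbb Z_{p_i}\to\{0,1\}$ uniformly.

At each step the initial state moves to a decision state with probability $1/N$. There the players act, and a uniformly random player $i$ is then selected.

- If $i=0$, the next state pays her $1/2$ exactly when $a_0=F(a_1,\dots,a_k)$. Then play stops.
- If $i\ge1$, play enters position $a_i$ of a cycle of length $p_i$, which advances by one at each step. At position $0$ she may collect $1/2$. If she does, she is charged $1/2$ at the next step and play stops.

Collecting is profitable only at step $H$. So if the decision is at step $t\le H-1$, player $i\ge1$ can profit only if $a_i\equiv t+1-H\pmod{p_i}$. Call this action *right*. The event $t\le H-1$ has probability at least $1/2$, and we condition on it. Each of the $N$ values of $t$ then has probability at most $2/N$. By the Chinese remainder theorem, they give distinct vectors of right actions.

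In an $\epsilon$-CE, each player $i\ge1$ is wrong with probability at most $\eta=4(k+1)\epsilon$. Player $0$ can obey until the decision and then play the value of $F$ at the right vector. So her recommendation equals $F(a_1,\dots,a_k)$ with probability at least $1-(k+1)\eta$. For $\epsilon=1/(100(k+1)^2)$, it therefore equals the value of $F$ at the right vector with probability at least $1-(2k+1)\eta\ge0.92$.

Each episode reveals at most one value of $F$. After $K$ episodes, the output predicts the value at the right vector with probability at most $1/2+K/N$. Hence $\frac34\cdot0.92\le\frac12+K/N$, and $K\ge0.19N$. All of $S,m,A,1/\epsilon$ are polynomial in $k\le\log_2H$. □
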